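# Inferring Graphs with Hubs from Cascades: The Cost of Fixing the Sources in Advance

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Network Inference typically grow with the maximum degree $s$ of the graph, as in the $O(s\log m)$ bound of Pouget-Abadie and Horel for $m$ nodes. We study how far this can be improved when the graph is sparse but has hubs. Our setting is exact recovery of an undirected graph of constant arboricity $k\ge2$ under the discrete-time independent cascade model, with infection probabilities bounded away from 0 and 1. If the source sets are chosen in advance, we prove that $\Theta(\sqrt{m\log m})$ cascades are necessary and sufficient. For maximum degree $s$ between a large constant and $\sqrt{m\log m}$, at least $\Omega(s\log m/\log s)$ are necessary. If the sources are chosen adaptively, $O(\log^2m)$ cascades suffice, but any polylogarithmic bound requires $\Omega(\log\log m)$ rounds. Adaptivity therefore gives an exponential saving on this class, which answers a question of Pouget-Abadie and Horel.

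## 1 Introduction

A contagion spreading through a network leaves a record of when each node was infected. The *Network Inference problem* asks how many such records, or *cascades*, determine the edges.

The usual approach treats each node as a separate sparse recovery problem. In this way, Pouget-Abadie & Horel (2015) recover the parents of a node of degree $s$ from $O(s\log m)$ measurements under a restricted eigenvalue condition. For the whole graph, $s$ becomes the maximum degree. Their experiments, however, include undirected preferential attachment graphs, with infection probabilities in $[0.2,0.7]$. In such families the maximum degree grows polynomially with $m$, while the *arboricity*, the number of forests needed to cover the edges, stays constant.

Such a graph is described by $O(m\log m)$ bits, and each cascade reports $m$ infection times. An edge can also be learned from either endpoint. One might therefore hope to replace the maximum degree by the arboricity. We show that this depends on the question with which Pouget-Abadie and Horel close their paper, namely what can be gained by choosing the sources adaptively.

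Our results concern exact recovery of undirected graphs under the independent cascade model, with probabilities in $[\alpha,1-\alpha]$ for a constant $\alpha>0$:

- we prove that non-adaptive algorithms need $\Omega(s\log m/\log s)$ cascades on graphs of arboricity 2, for all sufficiently large $s\le\sqrt{m\log m}$. In this range, sparsity improves $O(s\log m)$ by a factor of at most $O(\log s)$.
- we give a non-adaptive algorithm that uses $O(\sqrt{m\log m})$ cascades for any constant arboricity and any maximum degree. This matches the lower bound up to a constant.
- we show that $O(k\log^2m)$ adaptive cascades suffice for arboricity $k$, and that $r$ rounds require $\Omega(m^{1/5^r})$ cascades even for $k=2$.
- we show that the barrier starts at arboricity 2, since forests can be recovered from $O(\log^2m)$ non-adaptive cascades.

Section 2 describes the model. Section 3 states the results and gives the non-adaptive algorithm, and Section 4 proves the matching lower bound. The remaining proofs are in the Appendix.

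**Related Work.** Netrapalli & Sanghavi (2012) obtain $O(s^2\log m)$ cascades under correlation decay and $O(s\log m)$ on trees. Their $\Omega(s\log(m/s))$ lower bound counts possible parent sets and does not apply to undirected graphs of bounded arboricity. The continuous-time guarantees of Daneshmand et al. (2014) are also polynomial in $s$.

Closest to our lower bound is the work of Abrahao et al. (2013), in continuous time with one random source. They hide a missing edge in a clique to show that $\Omega(ms/\log^2s)$ cascades are needed, and they recover trees from $O(\log m)$ cascades that reach every node. We also hide one missing edge, but our graph must be sparse and must defeat source sets of every size. Amin et al. (2014) let the learner choose the sources, and recover trees from final infected sets.

Hubs have been studied by Tandon & Ravikumar (2014), who learn Ising models while avoiding the estimation of hub neighborhoods. Mossel & Sridhar (2024) use cascades to identify the hubs themselves. The difficulty in our problem lies in the edges between hubs.

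Our adaptive algorithm applies the standard peeling of low-degree nodes (Barenboim & Elkin, 2010), which Harviainen & Parviainen (2025) use to reconstruct sparse graphs from a different oracle. Our main contribution is the tight non-adaptive bound against which it is compared.

## 2 Model

### 2.1 Independent Cascades

Let $G$ be an undirected graph on $m$ nodes. Node $x$ has neighborhood $\Gamma(x)$ and degree $d_x$. Each edge gives two arcs, with unknown and possibly different probabilities $p_{xy},p_{yx}\in[\alpha,1-\alpha]$, where $0<\alpha\le1/2$. For non-edges, $p_{xy}=0$.

We use the live-arc description of Kempe et al. (2003). In each cascade, every arc $(x,y)$ is independently *live* with probability $p_{xy}$. Let $\rho(a,x)$ be the length of a shortest live path from $a$ to $x$, or $\infty$ if there is none. A cascade with source set $X$ reveals the infection time
$$T_x=\min_{a\in X}\rho(a,x)$$
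of every node. A source set has *density* $q$ if it contains each node independently with probability $q$.

### 2.2 Sparse Graphs

If $G$ has arboricity at most $k$, the number $e(U)$ of edges inside any node set $U$ satisfies
$$e(U)\le k|U|.\tag{S}$$
Conversely, if the nodes can be deleted one at a time, each having degree at most $k$ when deleted, then the arboricity is at most $k$. We verify our constructions in this way.

### 2.3 Choosing the Sources

An *$r$-round algorithm* submits $r$ batches of source sets and sees the cascades of each batch before choosing the next. It is *non-adaptive* if $r=1$. It may be randomized, and it knows $m$, $k$ and $\alpha$. Non-adaptive algorithms include those that observe a single random source or independent sources of a fixed density.

An algorithm *recovers* a class if it outputs the exact edge set with probability at least $2/3$ on every member. Logarithms are natural unless marked, and $m$ is sufficiently large throughout.

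## 3 Results

### 3.1 Main Theorem

**Theorem 1.** *Fix $k\ge2$ and $\alpha\in(0,1/2]$. The optimal number of cascades for non-adaptive recovery of graphs of arboricity at most $k$ is*
$$\Theta\big(\sqrt{m\log m}\big).$$
*The upper bound is attained in polynomial time with success probability $1-o(1)$.*

The lower bound is proved in Section 4. For the upper bound, an edge with a low-degree endpoint can be detected in the first step of a cascade. An edge between hubs needs the second step: a source infects one hub, which then infects the other. This works only if the second hub is not infected by time 2 anyway. Our first lemma shows that few nodes are obstructed in this way.

Let $\varphi_y(q)=\mathbb P(T_y>2)$ at density $q$, and let $\beta=\alpha^{2k}/2$.

**Lemma 1.** *At most $12kqm$ nodes $y$ have $\varphi_y(q)<\beta$.*

Two hubs can have correlated infection times without being adjacent. To remove this correlation, we run the same source set twice. For distinct nodes $x,y$, let $Z=\mathbf 1\{T_x=1\}$ and $Y=\mathbf 1\{T_y>2\}$ in the first run. Define $Z',Y'$ likewise in the second run, and put
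$$W=(Z-Z')(Y'-Y).$$

**Lemma 2.** *At density $q$, we have $\mathbb E W^2\le2qd_x$. If $x,y$ are not adjacent, then $\mathbb EW=0$. If they are adjacent, $d_x\ge2$ and $qd_x\le1/2$, then*
$$\mathbb EW\ge\tfrac14\,\alpha^{3+4k(1+d_y/d_x)}\,q\,d_x\,\varphi_y(q).$$

Set $\Lambda=\log m$, $D=\sqrt{m/\Lambda}$ and $n=\lceil A\sqrt{m\Lambda}\rceil$, where $A$ is a large constant. Let
$$q_j=\frac{2^j}{16km},\qquad 0\le j\le J=\lfloor\tfrac14\log_2m\rfloor.$$
The algorithm requests three independent groups of cascades, all at once.

1. **Calibration:** $O(\log m)$ cascades at each density $q_j$ and at each density $2^{-i}$, $1\le i\le\lceil\log_2(3m)\rceil$.
2. **Direct:** $n$ cascades at density $\alpha^2/(4\Delta)$, for each $\Delta\in\{D,\sqrt m\}$.
3. **Relay:** $n_j=\lceil2^{-j/2}n\rceil$ source sets at each density $q_j$, each run twice.

The total is $O(n)$.

**Lemma 3.** *With probability at least $1-1/m$, the calibration cascades yield numbers $\hat d_y$ and levels $\ell_y\in\{0,\dots,J\}$ such that:*

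*(a) $d_y\le\hat d_y/\alpha$, and $d_y\ge\hat d_y/6$ whenever $\hat d_y>2$;*

*(b) $\varphi_y(q_j)\ge\beta/2$ for all $j\le\ell_y$;*

*(c) at most $16^{j+1}$ nodes have level $j$.*

*Proof of the upper bound in Theorem 1.* Condition on a successful calibration. Constants $c,c',C>0$ depend only on $k$ and $\alpha$, and not on $A$. Say that a test for adjacency has *strength* $S$ if it errs with probability at most $e^{-AS}$, whether or not the edge is present. We use two tests.

*Direct test.* This applies to $x,y$ when $\hat d_y\le\Delta$. At density $q=\alpha^2/(4\Delta)$, consider the event $\{x\in X,\ T_y=1\}$. Its probability is at least $q(1-q)\alpha\ge q\alpha/2$ for an edge, and at most $q^2d_y\le q\alpha/4$ for a non-edge. By Chernoff's bound, thresholding its frequency at $3q\alpha/8$ has strength $c\Lambda$ for $\Delta=D$ and $c\sqrt\Lambda$ for $\Delta=\sqrt m$.

*Relay test $(x,y,j)$.* This applies when $\hat d_x>D$, $j\le\ell_y$, and either $j=0$ or $\hat d_x\le D\Lambda$. These conditions imply $d_x\ge2$ and $q_jd_x\le1/2$. By Lemmas 2 and 3, $\mathbb EW^2\le2q_j\hat d_x/\alpha$, and for an edge
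$$\mathbb EW\ge\mu:=\frac{\beta}{48}\,\alpha^{3+4k+24k\hat d_y/(\alpha\hat d_x)}\,q_j\hat d_x.$$
Threshold the empirical mean of $W$ at $\mu/2$. Since $\mu\le q_j\hat d_x$, Bernstein's inequality bounds the error by $\exp(-cn_j\mu^2/(q_j\hat d_x))$. As $n/m\ge A/D$, the test has strength
$$c\,2^{j/2}\,\frac{\hat d_x}{D}\,\exp\big(-C\hat d_y/\hat d_x\big).\tag{1}$$

For each pair, the algorithm uses the applicable test of greatest guaranteed strength. We claim that for the pair $\{u,v\}$ this strength is at least
$$c'\big(\sqrt\Lambda+\ell_u+\ell_v\big).\tag{2}$$
Assume $\hat d_u\ge\hat d_v$ and put $a=\hat d_u/D$. Note that $\sqrt\Lambda+\ell_u+\ell_v\le2\Lambda$.

If $\hat d_v\le D$, the direct test gives (2). Otherwise the relay test $(u,v,0)$ has strength $\Omega(a)$, which gives (2) if $a\ge\Lambda$. In the remaining case $D<\hat d_v\le\hat d_u<D\Lambda$, and we match the three terms of (2) separately.

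- If $\hat d_v\le\sqrt m$, the direct test has strength $\Omega(\sqrt\Lambda)$. Otherwise $a\ge\sqrt\Lambda$, and the test $(u,v,0)$ has that strength.
- The test $(u,v,\ell_v)$ has strength $\Omega(2^{\ell_v/2})=\Omega(\ell_v)$.
- Take $C$ from (1). If $Ca>\ell_u/6$, the test $(u,v,0)$ has strength $\Omega(\ell_u)$. Otherwise, since $\hat d_u/\hat d_v\le a$, the reversed test $(v,u,\ell_u)$ has strength $\Omega(2^{\ell_u/2}e^{-\ell_u/6})=\Omega(\ell_u)$.

This proves (2). Choose $A\ge4/c'$. By Lemma 3(c), the probability that some pair is misclassified is at most
$$e^{-4\sqrt\Lambda}\Big(\sum_ye^{-4\ell_y}\Big)^2\le e^{-4\sqrt\Lambda}\Big(\sum_{j\ge0}16^{j+1}e^{-4j}\Big)^2=o(1).\qquad\square$$

### 3.2 Adaptive Sources

An adaptive algorithm can stop using a node as a source once its edges are known. This removes the dependence on the maximum degree.

**Theorem 2.** *For $1\le r\le\lceil\log m\rceil$, an $r$-round algorithm recovers graphs of arboricity at most $k$ with probability at least $1-1/m$ from $O(\alpha^{-3}rk\,m^{1/r}\log m)$ cascades. In particular, $O(\alpha^{-3}k\log^2m)$ cascades suffice.*

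For constant $k$ and $\alpha$, the last bound is within a factor $O(\log m)$ of optimal. Indeed, there are $e^{\Omega(m\log m)}$ matchings, and a cascade on a matching reveals at most $m$ bits beyond its source set.

A constant number of rounds cannot give this saving.

**Theorem 3.** *There is an absolute constant $c>0$ such that every $r$-round algorithm recovering graphs of arboricity at most 2, with all probabilities equal to $1/2$, uses at least $c\,m^{1/5^r}$ cascades.*

A polylogarithmic number of cascades therefore requires $(1-o(1))\log_5\log m$ rounds.

### 3.3 The Role of the Assumptions

The condition $k\ge2$ in Theorem 1 is necessary.

**Proposition 1.** *For fixed $\alpha$, forests can be recovered non-adaptively from $O(\log^2m)$ cascades.*

For fixed $\alpha$, the constant in our upper bound for Theorem 1 is $2^{O(k)}$. Exponential dependence on $k$ is unavoidable.

**Proposition 2.** *For $2\le k\le4\log m$, non-adaptive recovery of graphs of arboricity at most $k$, with all probabilities equal to $1/2$, requires*
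$$\Omega\big(\min\{(4/3)^{k/2}\sqrt m,\ m/\log^2m\}\big)$$
*cascades. For $k=2$, the hard instances are planar.*

At arboricity $\lfloor4\log m\rfloor$, adaptivity thus reduces the cost from $\Omega(m/\log^2m)$ to $O(\log^3m)$.

Finally, the graph must be undirected. There are $2^{m-1}$ directed stars pointing to a given node, and each cascade reveals at most one bit about them, even with adaptive sources. The end of Section 4 shows that the probabilities must also stay away from 1.

## 4 A Lower Bound

**Theorem 4.** *There are absolute constants $c,s_0>0$ such that, for $s_0\le s\le\sqrt{m\log m}$, every non-adaptive algorithm recovering graphs of arboricity at most 2 and maximum degree at most $s$, with all probabilities equal to $1/2$, uses at least*
$$c\,\frac{s\log m}{\log s}$$
*cascades.*

Taking $s=\lfloor\sqrt{m\log m}\rfloor$ completes the proof of Theorem 1.

Call $x,y$ *synchronized* in a cascade if $T_y\le T_x+1$ and $T_x\le T_y+1$. This includes the case where neither is infected. An edge between synchronized nodes has no visible effect.

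**Lemma 4.** *(a) Adding edges between synchronized pairs, while keeping the states of the existing arcs, changes no infection time.*

*(b) Let $G'$ be $G$ with one added edge of probability $1/2$ in each direction. Fix the source sets. Let $o$ be a sequence of observed cascades, in exactly $\nu$ of which the endpoints of this edge are not synchronized. Then $\mathbb P_G(o)\le2^\nu\,\mathbb P_{G'}(o)$.*

The next lemma handles source sets of all sizes at once. Fix the live arcs and let $R_t(y)=\{b:\rho(b,y)\le t\}$. Say that $a$ *favors $x$ over $y$* if $\rho(a,y)>\rho(a,x)+1$. For later use, we allow nodes to have start times $\tau_a\in\{0,1,\dots,\infty\}$, with $T_x=\min_a(\tau_a+\rho(a,x))$. A source set corresponds to start times in $\{0,\infty\}$.

**Lemma 5.** *Fix the live arcs. If the start times are exchangeable, then*
$$\mathbb P(T_y>T_x+1)\le\sum_{a\text{ favors }x\text{ over }y}\frac1{|R_{\rho(a,x)+1}(y)|}.$$

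If the graph is labeled uniformly at random, any source set chosen in advance gives exchangeable start times.

*Proof of Theorem 4.* **Construction.** Let $B=\lfloor s/(13\log s)\rfloor$ and $L=\lceil11\log B\rceil$, so that $BL\le s$. A *gadget* consists of:

- $B$ *branch nodes*;
- for each pair of branch nodes, $L$ *connectors*, each adjacent to exactly that pair;
- a *center*, adjacent to all branch nodes.

Deleting the connectors first shows that the arboricity is at most 2. The maximum degree is at most $BL\le s$. The number of nodes is
$$g\le B^2L\le\frac{s^2}{13\log s}\le m.$$

Let $G_*$ consist of $\lfloor m/g\rfloor$ disjoint gadgets, padded with isolated nodes. It has
$$M=B\lfloor m/g\rfloor\ge\frac m{2s}\ge m^{1/3}$$
branch nodes. For each branch node $u$, obtain $G_u$ from $G_*$ by deleting the edge between $u$ and its center $v$.

**The pair $u,v$ is almost always synchronized.** Consider one cascade on a randomly labeled $G_u$. With probability at least $1-2/B$, the gadget of $u$ satisfies:

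1. $\rho(w,w')\le2$ for all branch nodes $w,w'$;
2. at least $B/4$ arcs into $v$ are live;
3. every branch node has at least $BL/4$ live incoming arcs from connectors.

Indeed, the first property fails with probability at most $B^2(3/4)^L\le1/B$, and the other two follow from Chernoff's bound for large $s_0$. Fix live arcs with these properties. Each connector has only two neighbors, so
$$|R_1(u)|\ge BL/4,\qquad|R_1(v)|\ge B/4,\qquad|R_2(v)|\ge B^2L/32.$$

A live path to $v$ from any other node enters $v$ from a branch node, and that branch node reaches $u$ within two steps. Hence only $v$ itself can favor $v$ over $u$.

A shortest live path to $u$ of length at least 2 ends with a branch node, a connector and $u$. That branch node reaches $v$ within three steps. Hence only $u$ and its at most $BL$ connectors at live distance 1 can favor $u$ over $v$.

By Lemma 5, the probability that $u,v$ are not synchronized is at most
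$$\frac2B+\frac4{BL}+\frac4B+BL\cdot\frac{32}{B^2L}\le\frac{42}B.\tag{3}$$

**Finding $u$ takes many unsynchronized cascades.** Suppose the algorithm uses $n$ cascades. Fix its randomness and the labeling. Let $O_u$ be the set of observations on which it outputs $G_u$. These sets are disjoint. Let $\nu_u$ count the cascades in which $u$ and its center are not synchronized. By Lemma 4(b), for every $t>0$,
$$\mathbb P_{G_u}(O_u)\le\mathbb P_{G_u}(\nu_u>t)+2^t\,\mathbb P_{G_*}(O_u).$$
Now average over $u$, the labeling and the algorithm's randomness. By (3) and Markov's inequality,
$$\frac23\le\frac{42n}{Bt}+\frac{2^t}M.$$
Taking $t=\frac12\log_2M$ gives $n=\Omega(B\log m)=\Omega(s\log m/\log s)$. $\square$

Lemma 5 also explains why Theorem 1 excludes probabilities equal to 1. In a randomly labeled $K_{2,m-2}$ with all arcs live, the two hubs fail to be synchronized with probability at most $2/(m-1)$. Deciding whether they are adjacent then takes $\Omega(m)$ non-adaptive cascades.

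## 5 Future Work

Three gaps remain for constant arboricity. For $s\le\sqrt{m\log m}$, the non-adaptive cost lies between $\Omega(s\log m/\log s)$ and $O(\min\{s\log m,\sqrt{m\log m}\})$. The fully adaptive cost lies between $\Omega(\log m)$ and $O(\log^2m)$. The number of rounds needed for polylogarithmic cost lies between $\Omega(\log\log m)$ and $O(\log m/\log\log m)$.

Our lower bounds also rely on discrete time, through Lemma 4. We do not know whether graphs of bounded arboricity have a polynomial barrier in continuous time.

## 6 Appendix

### 6.1 Proofs of Section 3.1

*Proof of Lemma 1.* Let $U$ consist of the sources and their neighbors. By (S), $\mathbb E|U|\le q(m+2km)\le3kqm$. Let $H$ be the set of nodes outside $U$ with more than $2k$ neighbors in $U$. Then
$$2k|H|\le e(U\cup H)\le k(|U|+|H|),$$
so $|H|\le|U|$ and $\mathbb E|U\cup H|\le6kqm$.

The sets $U$ and $H$ depend only on the sources, and every node infected by time 1 lies in $U$. If $y\notin U\cup H$, then with probability at least $\alpha^{2k}$ no arc from $U$ to $y$ is live, in which case $T_y>2$. Thus $\varphi_y(q)<\beta$ implies $\mathbb P(y\in U\cup H)>1/2$. At most $12kqm$ nodes can satisfy this. $\square$

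*Proof of Lemma 2.* First, $\mathbb EW^2\le\mathbb P(Z\ne Z')\le2qd_x$.

Condition on $X$. Then $\mathbb E[W\mid X]=-2\operatorname{Cov}(Z,Y\mid X)$. Let $Y_0$ indicate that no live path of length at most 2 from $X$ to $y$ avoids $x$. Let $\xi$ indicate that $(x,y)$ is a live arc. If $x\notin X$, then $Y=Y_0(1-Z\xi)$. The variables $Y_0,Z,\xi$ depend on disjoint sets of arcs, so
$$\mathbb E[W\mid X]=2p_{xy}\operatorname{Var}(Z\mid X)\,\mathbb E[Y_0\mid X].\tag{4}$$
If $x\in X$, both sides of (4) vanish. This proves the claim for non-edges, and shows that $\mathbb E[W\mid X]\ge0$ always.

Suppose now that $x,y$ are adjacent. Write $\sigma(X)=\mathbb P(T_y>2\mid X)$, so that $\mathbb E[Y_0\mid X]\ge\sigma(X)$. For $z\in\Gamma(x)\setminus\{y\}$, let $A_z$ be the event that $z$ is the only source in $\Gamma(x)\cup\{x\}$. These events are disjoint, and each has probability $q(1-q)^{d_x}\ge q/2$. On $A_z$,
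$$\operatorname{Var}(Z\mid X)=p_{zx}(1-p_{zx})\ge\alpha/2.$$

Decreasing events of independent variables are positively correlated (Harris, 1960). Applied to the arcs, this gives $\sigma(X)\ge\sigma(\{z\})\,\sigma(X\setminus\{z\})$ on $A_z$. Given $A_z$, the set $X\setminus\{z\}$ is stochastically contained in a set of density $q$. Hence $\mathbb E[\sigma(X\setminus\{z\})\mid A_z]\ge\varphi_y(q)$.

Put $c_z=|\Gamma(z)\cap\Gamma(y)|$. If no arc from $z$ into $\Gamma(y)\cup\{y\}$ is live, then $\rho(z,y)>2$. So $\sigma(\{z\})\ge\alpha^{1+c_z}$, and (4) yields
$$\mathbb EW\ge\tfrac12\alpha^3q\,\varphi_y(q)\sum_{z\in\Gamma(x)\setminus\{y\}}\alpha^{c_z}.$$
By (S), $\sum_zc_z\le2e(\Gamma(x)\cup\Gamma(y))\le2k(d_x+d_y)$. There are at least $d_x/2$ terms, so Jensen's inequality gives $\sum_z\alpha^{c_z}\ge\frac12d_x\,\alpha^{4k(1+d_y/d_x)}$. $\square$

*Proof of Lemma 3.* At density $q$, let $f_y(q)=\mathbb P(T_y=1\mid y\notin X)$. Then
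$$1-e^{-\alpha qd_y}\le f_y(q)\le qd_y.$$
By Hoeffding's inequality, with probability at least $1-1/m$ we estimate every $f_y(2^{-i})$ within $1/8$ and every $\varphi_y(q_j)$ within $\beta/4$.

Set $\hat d_y=2^i$ for the least $i\ge1$ whose estimate of $f_y(2^{-i})$ is at most $1/2$. The largest $i$ always qualifies. Then $f_y(1/\hat d_y)\le5/8$, so $\alpha d_y/\hat d_y\le\log(8/3)<1$. If $i\ge2$, then $2d_y/\hat d_y\ge f_y(2/\hat d_y)>3/8$. This proves (a).

Let $\ell_y$ be the largest $j$ whose estimate of $\varphi_y(q_j)$ is at least $3\beta/4$. The index $j=0$ qualifies by Lemma 1, since $12kq_0m<1$. As $\varphi_y$ is nonincreasing, (b) follows.

If $\ell_y=j<J$, then $\varphi_y(q_{j+1})<\beta$. By Lemma 1, there are at most $2^{j+1}$ such nodes. For $j=J$, use $m\le16^{J+1}$. This proves (c). $\square$

### 6.2 Proofs of Section 4

*Proof of Lemma 4.* Adding live arcs cannot increase infection times. If every added live arc $(x,y)$ satisfies $T_y\le T_x+1$, then the old times increase by at most one along every live arc, so no path from the sources improves on them. This proves (a).

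In an unsynchronized cascade, exactly one of the two new arcs violates this inequality. It fails to be live with probability $1/2$, and the cascade is then unchanged. Independence across cascades gives (b). $\square$

*Proof of Lemma 5.* Suppose $T_y>T_x+1$. Choose $a$ with $T_x=\tau_a+\rho(a,x)<\infty$, and let $R=R_{\rho(a,x)+1}(y)$. Every $b\in R$ satisfies
$$\tau_b+\rho(a,x)+1\ge T_y>\tau_a+\rho(a,x)+1,$$
so $\tau_b>\tau_a$. In particular $a\notin R$, which means that $a$ favors $x$ over $y$. By exchangeability, a given such $a$ starts strictly before every node of $R$ with probability at most $1/(|R|+1)$. Sum over $a$. $\square$

### 6.3 Proofs of Section 3.2

*Proof of Theorem 2.* Let $\Delta=2km^{1/r}$. We maintain a set $U$, initially all nodes, such that every edge with an endpoint outside $U$ is known. In each round, sources are drawn from $U$ only, each with probability $q=\alpha/(8\Delta)$. For distinct $x,y\in U$, put
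$$f_y=\mathbb P(T_y=1\mid y\notin X),\qquad f_{xy}=\mathbb P(T_y=1\mid x\in X,\ y\notin X).$$
Each conditioning event has probability at least $q/2$. Thus $O(\alpha^{-3}\Delta\log m)$ cascades estimate all these quantities within $\alpha/8$, with probability at least $1-m^{-2}$.

Call $y$ *settled* if its estimate of $f_y$ is at most $\alpha/4$. For a settled node, a non-neighbor $x$ has $f_{xy}=f_y\le3\alpha/8$, while a neighbor has $f_{xy}\ge\alpha$. The estimates therefore identify all its neighbors in $U$. Remove the settled nodes from $U$.

A node with at most $\Delta$ neighbors in $U$ has $f_y\le\alpha/8$ and is settled. By (S), fewer than $2k|U|/\Delta=m^{-1/r}|U|$ nodes of a nonempty $U$ remain. After $r$ rounds, $U$ is empty. $\square$

A single round with $\Delta=s$ gives the $O(s\log m)$ bound for maximum degree $s$ used in Section 5.

*Proof of Theorem 3.* We follow the standard round-elimination scheme of nesting one hard instance inside another. Suppose the algorithm uses at most $n\ge1$ cascades.

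**Shells.** Let $N\ge h$ be large. An *$(h,N)$-shell* has $h$ pairwise non-adjacent *terminals*. Each terminal is adjacent to $N$ private *spokes*. Each spoke has $N^3$ private leaves, and is joined to every terminal through $N$ connectors of degree 2. The shell has at most $2hN^4$ nodes.

By Chernoff's bound and a union bound, with probability at least $1-1/N$ the live arcs are *good* in the following sense:

- each terminal has at least $N/4$ live arcs from its spokes and at least one live arc to a spoke;
- each spoke has at least $N^3/4$ live arcs from its leaves;
- each spoke reaches every terminal within two steps.

Fix good arcs and terminals $x\ne y$. Then $|R_1(y)|\ge N/4$ and $|R_2(y)|\ge N^4/16$. A node whose shortest live path to $x$ contains a spoke does not favor $x$ over $y$. This leaves only $x$ and its at most $N^3$ connectors. For exchangeable start times, Lemma 5 shows that $x,y$ are unsynchronized with probability at most
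$$2\Big(\frac4N+N^3\cdot\frac{16}{N^4}\Big)=\frac{40}N.\tag{5}$$

**Nesting.** Let $G_0$ have $h_0=2$ nodes, adjacent with probability $1/2$. Given $G_{i-1}$ on $h_{i-1}$ nodes, put $N_i=Knh_{i-1}$, where $K$ is a large absolute integer. Place $G_{i-1}$ on the terminals of an $(h_{i-1},N_i)$-shell $S_i$. Relabel all nodes by an independent uniform permutation $\pi_i$ to obtain $G_i$.

Deleting leaves, connectors and spokes, outermost shell first, shows that every $G_i$ has arboricity at most 2. Moreover $2Knh_i\le(2Knh_{i-1})^5$, so $h_r\le(4Kn)^{5^r}$. Suppose for contradiction that this is at most $m$, and pad $G_r$ with isolated nodes. Let $V_i$ be the node set of $S_i$ in the final graph.

**An ideal experiment.** Answer round $t$ using only the edges of $S_i\cup\dots\cup S_r$, where $i=r-t+1$. The source sets of this round are then independent of $\pi_i$ and $G_{i-1}$. The final output is independent of the edge in $G_0$ given the permutations, so it is correct with probability at most $1/2$.

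Consider one cascade of round $t$. For $a\in V_i$, let $\tau_a$ be the length of a shortest live path from the sources to $a$ that meets $V_i$ only at $a$. These times are determined by the sources and the outer shells. Since $\pi_i$ is uniform and independent of these, the times are exchangeable when read on the unlabeled shell $S_i$. They are also independent of its arcs and of $G_{i-1}$. Let $T'$ be the infection times they induce within $S_i$.

If $i=r$, then $T=T'$ on $V_i$. If $i<r$, every node outside $V_i$ has at most one neighbor in $V_i$. A simple path that leaves $V_i$ and returns therefore spends at least three steps doing so. When $S_{i+1}$ is good, any node of $V_i$ reaches any other within three steps. In that case
$$T_x=\min\Big\{T'_x,\ 3+\min_{a\in V_i}\tau_a\Big\}\qquad\text{for all }x\in V_i.$$
Truncation at a common value preserves synchronization. By (5), and allowing for either shell not being good, each fixed pair of terminals of $S_i$ is unsynchronized with probability at most $42/N_i$.

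The edges omitted in round $t$ are those of $G_{i-1}$, and there are at most $2h_{i-1}$ of them. Hence each ideal cascade has an unsynchronized omitted edge with probability at most $84/(Kn)$.

Couple the real and ideal experiments using the same arc states and the same randomness for the algorithm. By Lemma 4(a) and induction on the rounds, they agree except with probability $84/K$. The real success probability is then at most $1/2+84/K<2/3$, a contradiction. Therefore $n>m^{1/5^r}/(4K)$. $\square$

### 6.4 Proofs of Section 3.3

*Proof of Proposition 1.* Let $\varepsilon=\alpha^2/200$. At each density $q=2^{-i}$, $0\le i\le\lceil\log_2(3m/\varepsilon)\rceil$, use $O(\log m)$ cascades to estimate
$$F_x=\mathbb P(T_x<\infty),\qquad g(x,y,w)=\mathbb P(T_y=T_x+1<\infty,\ T_w\ne T_x)$$
for all nodes $x,y,w$. With probability at least $1-1/m$, every estimate is within $\varepsilon^2$.

Fix a pair $u,v$. Doubling $q$ at most doubles $F_x$, so $\max(F_u,F_v)\in[0.4\varepsilon,0.8\varepsilon]$ at some density. Choose a density where the estimated maximum lies in $[0.3\varepsilon,0.9\varepsilon]$. There the true maximum lies in $[\varepsilon/4,\varepsilon]$.

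Let $Q$ be the set of nodes whose estimate of $F_w$ is at most $2\varepsilon/\alpha$. Its members satisfy $F_w\le3\varepsilon/\alpha$. Adjacent nodes $y,w$ satisfy $F_y\ge\alpha F_w$, so $Q$ contains $u$, $v$ and all their neighbors. Put
$$g(x,y)=\min_{w\in Q\setminus\{x\}}g(x,y,w),\qquad\gamma=\max\{g(u,v),g(v,u)\}.$$
We show that $\gamma\le\varepsilon^2$ for a non-edge and $\gamma>6\varepsilon^2$ for an edge, so the estimates decide adjacency.

*Non-edge.* If $u,v$ lie in different components, independence gives $g(u,v,v)\le\varepsilon^2$. Otherwise let $w\ne u$ be the neighbor of $v$ on the path to $u$, and cut the edge $wv$. On the event defining $g(u,v,w)$, a shortest infection path to $v$ does not use this edge, because $T_w\ne T_v-1$. Neither does one to $u$, because $T_u<T_v$. Thus $u$ and $v$ are each reached within their own side of the cut. These events are independent, so $g(u,v)\le\varepsilon^2$. The same holds for $g(v,u)$.

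*Edge.* Cut $uv$. One endpoint, say $u$, is reached within its own side with probability at least $\varepsilon/8$. Call this event $E$, and fix $w\in Q\setminus\{u\}$. In each case below we also require that $(u,v)$ is live and that $v$ is not reached within its own side. Together with $E$, this gives $T_v=T_u+1$.

If $w$ is not on the side of $u$, require that $w$ is not reached by a path avoiding that side. Then $T_w>T_u$, and
$$g(u,v,w)\ge\frac\varepsilon8\,\alpha\,(1-\varepsilon-3\varepsilon/\alpha).$$

If $w$ is on the side of $u$, let $w'$ be its neighbor toward $u$, and also cut $ww'$. Let $E_1\subseteq E$ be the event that $u$ is reached within its remaining piece.

- If $\mathbb P(E_1)\ge\varepsilon/16$, use $E_1$. Require that $(w',w)$ is not live and that $w$ is not reached within its own piece. Then $T_w=\infty$.
- Otherwise $\mathbb P(E\setminus E_1)\ge\varepsilon/16$. On this event $u$ is infected through $w$, so $T_w<T_u$.

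By independence of the pieces, both cases give $g(u,v,w)\ge\frac\varepsilon{16}\alpha^2(1-\varepsilon)(1-3\varepsilon/\alpha)$. Hence $g(u,v)\ge\alpha^2\varepsilon/32>6\varepsilon^2$. $\square$

*Proof of Proposition 2.* Let $b$ be the largest multiple of $k-1$ not exceeding $\min\{m/2,(4/3)^{k/2}\sqrt m\}$, and let $L=\lceil40\log m\rceil$. Start with two non-adjacent nodes $u,v$, and add:

- $b$ common neighbors, partitioned into cliques of size $k-1$;
- $L$ further common neighbors, called spokes;
- for each spoke, $\lfloor m/(4L)\rfloor$ leaves, $L$ connectors to $u$ and $L$ connectors to $v$.

Pad with isolated nodes and label at random. Deleting leaves, connectors, spokes and clique nodes in this order shows that the arboricity is at most $k$, with or without the edge $uv$. For $k=2$, the graph with this edge is built from it by attaching leaves and attaching new nodes to both ends of existing edges. These operations preserve planarity.

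Consider the graph without $uv$. With probability $1-O(1/m)$, every spoke reaches both $u$ and $v$ within two steps, and $|R_1(y)|\ge b/4$ and $|R_2(y)|=\Omega(m)$ for $y\in\{u,v\}$. In that case no spoke or leaf favors $u$ over $v$. A clique node $z$ can do so only if $\rho(z,v)>2$, which has probability at most $\frac12(3/4)^{k-2}\le(3/4)^k$.

Apply Lemma 5 in both directions and average over the arcs. The pair $u,v$ is unsynchronized with probability
$$O\Big(\frac1b+\frac{(3/4)^kb+L^2}m\Big)=O\Big(\frac1b+\frac{\log^2m}m\Big).$$
By Lemma 4(a) and a union bound, deciding whether $uv$ is an edge with success probability $2/3$ requires $\Omega(\min\{b,\ m/\log^2m\})$ cascades. $\square$
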